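# Optimal Learning Rates for Graph-Dependent Data: Lovász Numbers, Fractional Covers and Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dependencies among training examples are described by a graph, the available generalization bounds reduce the problem to independent sets of that graph. They therefore never value the sample at more than $\alpha$ independent examples, where $\alpha$ is the independence number. We determine what the sample is actually worth. Whenever the sample size exceeds the VC dimension by a fixed power of the degree, the minimax excess risk is, up to absolute constants, that of an IID sample whose size is the Lovász number $\vartheta$ of the graph. In the realizable case the effective size is the fractional clique cover number, up to the usual logarithm of consistent learning. For arbitrary degrees, we prove the IID rate with the sample size replaced by a sum-of-squares relaxation of $\alpha$. We also show that $\alpha$ itself determines, up to a logarithm, the largest dimension that can be learned under Janson's notion of dependence. As an application, on almost every graph with $n$ vertices the minimax excess risk in fixed dimension is $n^{-1/4+o(1)}$, whereas independent sets give $1/\sqrt{\log n}$.

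## 1 Introduction

### 1.1 Background

A dependency graph records which examples may depend on each other and makes no assumption on the strength of the dependence. Its standard analysis goes back to Hoeffding (1963) and Janson (2004). One covers the graph fractionally by independent sets, applies an IID inequality to each set, and recombines the results by convexity. This gives Rademacher bounds (Usunier et al., 2006) and PAC-Bayes bounds (Ralaivola et al., 2010) in which the sample size $n$ becomes $n/\chi^*$, where $\chi^*$ is the fractional chromatic number. A learner that keeps only a largest independent set obtains the sample size $\alpha\ge n/\chi^*$.

These are upper bounds. To our knowledge, the minimax problem has remained open: *for a given dependency graph, what is the best accuracy with which classes of VC dimension $d$ can be learned?* In particular, is the whole sample ever worth much more than its largest independent subset?

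### 1.2 Contribution

The answer involves the three terms of Lovász's inequalities $\alpha\le\vartheta\le\alpha^*$, where $\alpha^*$ is the fractional clique cover number. Let $k=d+\lceil\ln(1/\delta)\rceil$, where $\delta$ is the failure probability, and let $\Delta$ be the maximum degree.

- For every graph with $n\ge(\Delta+1)^6k$, the minimax excess risk is $\Theta(\sqrt{k/\vartheta})$. It is attained by weighted empirical risk minimization, with weights computable in polynomial time.
- For the same graphs, the minimax realizable error is $k/\alpha^*$, up to a factor $O(\ln(en/k))$.
- For every graph, the excess risk $O(\sqrt{k/\mathrm{sos}_{8k}})$ is attainable, where $\mathrm{sos}_m$ is the degree-$m$ sum-of-squares relaxation of $\alpha$. Integrality gaps thus become generalization guarantees.
- For every graph, under Janson's notion of dependence, constant accuracy is attainable when $d\le c\alpha$ and is not attainable when $d\ge\alpha\log_2(3n)+3$.

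The first result settles the agnostic problem in the stated range, which includes all graphs of bounded degree once $n/k$ is large. Outside this range, our bounds determine the exponent of the rate for almost all graphs when $k=o(\log n)$. They do not match for every graph.

### 1.3 Related Results

Zhang and Amini (2024) survey learning under dependency graphs. Zhang et al. (2019) give stability bounds in terms of forest complexity. Wang et al. (2017) weight examples by a fractional matching, in the narrower model where each example is generated from a few independent objects. Our weights play the same role without any such generative assumption.

The parameter $\vartheta$ is due to Lovász (1979), and the hierarchy that refines it to Lasserre (2001). Our sum-of-squares bound uses the averaging over independent sets of Janson (2004) and Ralaivola et al. (2010), with a pseudo-expectation in place of the average. Transferring low-degree inequalities to pseudo-expectations is a standard technique (Barak et al., 2012).

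Our concentration lemma is proved by Stein's method, in the form used for moment generating functions by Chatterjee (2007). The cumulant bounds of Féray et al. (2016) are another route to Gaussian tails under a dependency graph. We also use chaining (Dudley, 1978), the double sampling argument of Vapnik and Chervonenkis (1971), and Janson's (1998) version of Suen's inequality.

### 1.4 Organization of the Paper

Section 2 fixes notation and recalls the IID rates. Section 3 defines the graph parameters, states the four theorems and proves them. Section 4 evaluates the rates on specific graphs. The appendix states the published tools that the proofs use.

## 2 IID Learning Rates

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$ with VC dimension at most $d$, where $d\ge1$. We take $\mathcal H$ countable to avoid questions of measurability. The examples $Z_v=(X_v,Y_v)$, $v\in V=[n]$, have a common distribution $D$. The error set of a classifier $h$ is $L_h=\{(x,y):h(x)\ne y\}$. Its risk is $R(h)=D(L_h)$ and its excess risk is $R(h)-\inf_{\mathcal H}R$. The distribution is *realizable* if some $h\in\mathcal H$ has risk zero.

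Throughout, $\delta\in(0,1/16]$ and
$$k=d+\lceil\ln(1/\delta)\rceil .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 1 (IID rates).** *For $n\ge k$ independent examples and a worst-case class of dimension $d$, the optimal excess risk at confidence $1-\delta$ is $\Theta(\sqrt{k/n})$. The optimal realizable error is $\Theta(k/n)$.*

The upper bounds are due to Talagrand (1994) and Hanneke (2016). An arbitrary consistent learner pays an extra logarithmic factor on the term $d/n$ (Blumer et al., 1989; Auer and Ortner, 2007).

For a set $A$ of examples, let $U_A=\{v:Z_v\in A\}$. For a probability vector $w$ on $V$, write $w(U)=\sum_{v\in U}w_v$ and
$$\hat R_w(h)=w(U_{L_h}),\qquad \mathrm{Dev}(w)=\sup_{h\in\mathcal H}|\hat R_w(h)-R(h)|.$$
Every minimizer of $\hat R_w$ has excess risk at most $2\,\mathrm{Dev}(w)$.

## 3 Learning Rates under a Dependency Graph

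### 3.1 Dependency Graphs, Covers and Relaxations

Let $G=(V,E)$ be a graph. We write $N[A]$ for the closed neighborhood of $A\subseteq V$, $G[A]$ for the induced subgraph, and $b=\Delta+1$.

**Definition 1 (Dependence).** The sample is *$G$-dependent* if $(Z_v)_{v\in A}$ and $(Z_v)_{v\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. It is *weakly $G$-dependent* if this holds whenever $A$ is a single vertex.

The first notion is the one used by Zhang et al. (2019), and the second the one used by Janson (2004). Under either, the examples indexed by an independent set are IID.

Let $\varepsilon_{\rm ag}(G,d,\delta)$ be the infimum of all $\varepsilon$ with the following property: every class of dimension at most $d$ has a learner whose excess risk is at most $\varepsilon$ with probability at least $1-\delta$, for every $G$-dependent sample. The learner knows $G$ and may be randomized and improper. Define $\varepsilon_{\rm re}(G,d,\delta)$ in the same way for realizable distributions.

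**Definition 2 (Fractional clique covers).** A fractional clique cover assigns weights $\omega_K\ge0$ to the cliques of $G$ so that $\sum_{K\ni v}\omega_K=1$ for every $v$. The least total weight is $\alpha^*$. By linear programming duality, $\alpha^*$ is also the maximum of $\sum_v\beta_v$ over vectors $\beta\ge0$ that give every clique weight at most one.

**Definition 3 (Lovász number).** The number $\vartheta$ is the maximum of $\sum_va_v$ over vectors $a$ and symmetric matrices $Q$ such that
$$Q\succeq aa^\top,\qquad Q_{vv}=a_v,\qquad Q_{uv}=0\quad(uv\in E).\tag{1}$$
These constraints force $0\le a_v\le1$.

**Definition 4 (Sum-of-squares relaxation).** Let $m$ be even. A *pseudo-expectation of degree $m$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $m$ in variables $(z_v)_{v\in V}$ such that:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le m/2$;
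- $\tilde{\mathbb E}$ vanishes on the multiples of $z_v^2-z_v$, and on the multiples of $z_uz_v$ for $uv\in E$.

The maximum of $\tilde{\mathbb E}\sum_vz_v$ is denoted $\mathrm{sos}_m$.

**Property 1** (Lovász, 1979; Grötschel et al., 1988; Lasserre, 2001). *For even $m\ge2$,*
$$n/b\le n/\chi^*\le\alpha\le\mathrm{sos}_m\le\vartheta\le\alpha^*\le n .$$
*Moreover, there are unit vectors $e$ and $(u_v)_{v\in V}$ such that distinct non-adjacent vertices have orthogonal vectors, and $\langle e,u_v\rangle=\vartheta^{-1/2}$ for all $v$.*

Lovász's definition gives $\langle e,u_v\rangle\ge\vartheta^{-1/2}$. To obtain equality, rotate each $u_v$ toward a new orthogonal direction of its own.

### 3.2 The Rates

**Theorem 2 (Agnostic rate).** *For every graph,*
$$\varepsilon_{\rm ag}(G,d,\delta)\ge c\min\{1,\sqrt{k/\vartheta}\}.$$
*Suppose that $n\ge b^6k$, let $a$ be optimal in (1), and set $w=a/\vartheta$. Then, for every $G$-dependent sample, with probability at least $1-\delta$,*
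$$\mathrm{Dev}(w)\le C\sqrt{k/\vartheta}.$$
*Hence $\varepsilon_{\rm ag}(G,d,\delta)=\Theta(\sqrt{k/\vartheta})$ whenever $n\ge b^6k$.*

**Theorem 3 (Realizable rate).** *For every graph,*
$$\varepsilon_{\rm re}(G,d,\delta)\ge c\min\{1,k/\alpha^*\}.$$
*Suppose that $n\ge b^6k$. Then, for every $G$-dependent sample, with probability at least $1-\delta$, every $h\in\mathcal H$ consistent with the sample satisfies*
$$R(h)\le C\,\frac{d\ln(en/k)+k}{\alpha^*}.$$

The next two results place no condition on the degrees.

**Theorem 4 (Sum-of-squares bound).** *For every $G$ and $k$ there is a probability vector $w$ such that, for every weakly $G$-dependent sample, with probability at least $1-\delta$,*
$$\mathrm{Dev}(w)\le C\sqrt{k/\mathrm{sos}_{8k}}.$$

**Theorem 5 (Limit of learnability).** *Let $d\ge\alpha\log_2(3n)+3$. There is a class of dimension at most $d$ with the following property. For every learner, some realizable, weakly $G$-dependent sample makes its risk exceed $1/4$ with probability at least $1/2$.*

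The proofs are in Sections 3.4 and 3.5. We first record some consequences.

- *Computation.* The weights of Theorem 2 solve one semidefinite program, which depends on $G$ alone. If $G$ is vertex-transitive, averaging over automorphisms makes them uniform, so ordinary empirical risk minimization is optimal. The learner of Theorem 3 need not know $G$.
- *Average degree.* Let $\bar b$ be one plus the average degree. At most $n/(2\bar b)$ vertices have degree above $2\bar b^2$, and $n/\bar b\le\alpha$ by Turán's theorem. Deleting a vertex lowers $\vartheta$ and $\alpha^*$ by at most one, so discarding these vertices at most halves both. The rates of Theorems 2 and 3 are therefore also attainable whenever $n\ge C\bar b^{12}k$.
- *The role of $\alpha$.* Since $\mathrm{sos}_{8k}\ge\alpha$, Theorems 4 and 5 place the largest dimension learnable to constant accuracy from weakly dependent samples between the orders $\alpha$ and $\alpha\log n$.

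### 3.3 Why Dependent Examples Help

The convexity argument allows the errors of different independent sets to be perfectly aligned. The graph may rule this out. A covariance matrix is positive semidefinite and vanishes on non-edges, and (1) extracts the variance bound that follows from these two facts.

Rare events are more constrained still. Two non-adjacent examples both fall in a set of measure $p$ with probability $p^2$. When $p$ is small, the examples in such a set therefore occur mostly in separate cliques. This is why clique covers govern the realizable case.

### 3.4 Proofs of the Upper Bounds

#### Nets and small sets

The error sets $L_h$ form a class of VC dimension at most $d$. By Lemma A, for each $\eta\in(0,1]$ it contains a net of size at most $(30/\eta)^d$ and radius $\eta$ for the distance $D(L\triangle L')$.

Fix such a net $\mathcal N_j$ at each radius $2^{-j}$. Let $\mathcal G_0$ consist of the indicators of the members of $\mathcal N_0$. For $j\ge1$, let $\mathcal G_j$ consist of the functions $\mathbf 1_L-\mathbf 1_{L'}$, where $L\in\mathcal N_j$ and $L'$ is a fixed nearest member of $\mathcal N_{j-1}$. Then $|\mathcal G_j|\le(30\cdot2^j)^d$. Each $g\in\mathcal G_j$ takes values in $\{-1,0,1\}$ and has $\mathbb E|g|\le2^{1-j}$.

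Let $\mathcal A(\eta)$ be the family of sets $L_h\triangle L_{h'}$ of measure at most $\eta$. Telescoping gives, for every $J\ge0$,
$$\mathrm{Dev}(w)\le\sum_{j=0}^J\max_{g\in\mathcal G_j}\Big|\sum_vw_v\big(g(Z_v)-\mathbb Eg\big)\Big|+\sup_{A\in\mathcal A(2^{-J})}w(U_A)+2^{-J}.\tag{2}$$

Set
$$q=4k,\qquad\eta_0=(k/n)^2/1000 .$$
Call a $q$-tuple of examples *$\eta$-bad* if a single set of $\mathcal A(\eta)$ contains all of them.

**Lemma 1.** *For $\eta\in(0,1]$, an IID $q$-tuple is $\eta$-bad with probability at most $(140\eta)^{q/2}$. Consequently, if $k\le n$, a weakly $G$-dependent sample satisfies, with probability at least $1-e^{-5k}$,*
$$\alpha(G[U_A])<q\quad\text{for all }A\in\mathcal A(\eta_0).\tag{3}$$

*Proof.* Append $\lfloor q/\eta\rfloor$ further IID points, for a total of $m\ge q/\eta$. If the first $q$ points are bad, choose a witness $A$ as a function of them. By Markov's inequality, with probability at least $1/2$ it contains at most $2q$ of the new points.

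By Sauer's lemma, the sets $L_h\triangle L_{h'}$ have at most $(em/k)^{2k}$ traces on the $m$ points. Under a random permutation of the points, a given trace of size at most $3q$ contains the first $q$ of them with probability at most $(3q/m)^q$. Hence
$$\mathbb P(\text{bad})\le2(em/k)^{2k}(3q/m)^q=2(36e\,q/m)^{q/2}\le(140\eta)^{q/2}.$$

If (3) fails, some independent set of size $q$ carries an $\eta_0$-bad tuple. By a union bound, this has probability at most
$$(en/q)^q(140\eta_0)^{2k}=(0.14\,e^2/16)^{2k}\le e^{-5k}.\qquad\blacksquare$$

#### The agnostic case

**Lemma 2.** *Let the sample be $G$-dependent and let $(a,Q)$ be optimal in (1). Let $g$ take values in $\{-1,0,1\}$, with $\mathbb E|g|\le p$. Set $\xi_v=g(Z_v)-\mathbb Eg$ and $S=\sum_va_v\xi_v$. For all $t>0$,*
$$\mathbb P\big(|S|>C(\sqrt{p\vartheta t}+b^2t)\big)\le2e^{-t}.$$

*Proof.* We have $|\xi_v|\le2$, $\mathbb E|\xi_v|\le2p$ and $\mathbb E\xi_v^2\le p$. Let $\Sigma$ be the covariance matrix of $\xi$. For $u\ne v$, either $Q_{uv}$ or $\Sigma_{uv}$ is zero. Thus
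$$\operatorname{Var}S=a^\top\Sigma a\le\operatorname{tr}(Q\Sigma)\le p\vartheta.\tag{4}$$

Fix $0\le\lambda\le1/(4b^2)$. Write $\varphi(\lambda)=\mathbb Ee^{\lambda S}$ and $S_A=\sum_{v\in A}a_v\xi_v$. We claim that if $W$ is a bounded function of $(Z_v)_{v\in A}$ with $|A|\le2$, then
$$\big|\mathbb E[We^{\lambda S}]-\mathbb E[W]\varphi(\lambda)\big|\le Cb\lambda\,\mathbb E|W|\,\varphi(\lambda).\tag{5}$$
Indeed, $W$ is independent of $S-S_{N[A]}$, and $|\lambda S_{N[A]}|\le4b\lambda\le1$. Put $\psi=\mathbb Ee^{\lambda(S-S_{N[A]})}$, so that $\psi\le e\varphi(\lambda)$. Then
$$\big|\mathbb E[We^{\lambda S}]-\mathbb E[W]\psi\big|\le8b\lambda\,\mathbb E|W|\,\psi,\qquad|\varphi(\lambda)-\psi|\le8b\lambda\psi,$$
and (5) follows.

Since $\xi_v$ is centered and independent of $S-S_{N[v]}$,
$$\varphi'(\lambda)=\sum_va_v\,\mathbb E\big[\xi_v(1-e^{-\lambda S_{N[v]}})e^{\lambda S}\big].$$
Using $|1-e^{-x}-x|\le x^2$ for $|x|\le1$, we get
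$$\varphi'(\lambda)\le\lambda\sum_v\sum_{u\in N[v]}a_ua_v\,\mathbb E[\xi_u\xi_ve^{\lambda S}]+4b^2\lambda^2\sum_va_v\,\mathbb E[|\xi_v|e^{\lambda S}].$$
Apply (5) to every expectation. The main terms of the double sum add up to $\varphi(\lambda)\operatorname{Var}S$. For the error terms, use $\mathbb E|\xi_u\xi_v|\le p$ and $\sum_v\sum_{u\in N[v]}a_ua_v\le b\vartheta$. With (4), this yields
$$\varphi'(\lambda)/\varphi(\lambda)\le\lambda p\vartheta+Cb^2\lambda^2p\vartheta\le C\lambda p\vartheta .$$
So $\ln\varphi(\lambda)\le C\lambda^2p\vartheta$. Apply the Chernoff bound with $\lambda=\min\{1/(4b^2),\sqrt{t/(p\vartheta)}\}$, and repeat the argument for $-g$. $\blacksquare$

**Proof of the upper bound in Theorem 2.** Use (2) with $J=\lceil\log_2(1/\eta_0)\rceil\le C\ln(en/k)$. Apply Lemma 2 to each $g\in\mathcal G_j$ with
$$t_j=d\ln(30\cdot2^j)+k+j+3\le Ck(j+1).$$
These bounds and (3) hold simultaneously except with probability at most $\sum_j2e^{-k-j-3}+e^{-5k}\le\delta$.

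Since $G$ is $b$-colorable, (3) gives $|U_A|\le bq$ for $A\in\mathcal A(\eta_0)$. Each weight is at most $1/\vartheta$, so $w(U_A)\le bq/\vartheta$. Also $2^{-J}\le k/\vartheta$. Summing over $j$,
$$\mathrm{Dev}(w)\le C\sqrt{k/\vartheta}+C\,\frac{b^2k\ln^2(en/k)}{\vartheta}.$$
Put $\rho=\vartheta/k$. From $\vartheta\ge n/b$ and $n\ge b^6k$, we get $\rho\ge b^5$ and $n/k\le\rho^{6/5}$. The second term is therefore at most $C\rho^{2/5}\rho^{1/10}\rho^{-1}=C\rho^{-1/2}$. $\blacksquare$

#### The realizable case

**Lemma 3.** *Let $U\subseteq V$ be a random set whose indicators are $G$-dependent and have mean $p\le1/(4b^4)$. Then*
$$\mathbb E\,2^{-\alpha(G[U])}\le e^{-p\alpha^*/8}.$$

*Proof.* Let $I$ be the set of $v\in U$ that have no neighbor $u<v$ in $U$. This set is independent, and it contains the least vertex of every component of $G[U]$. Let $\beta$ be optimal in Definition 2. Since each clique has $\beta$-weight at most one,
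$$|I|\ge\sum_v\beta_v\,\mathbf 1\{v\in U\text{ and its component in }G[U]\text{ is a clique}\}.$$
If $v\in U$ and its component is not a clique, then $U$ contains two non-adjacent vertices within distance two of $v$. There are at most $b^2$ vertices within that distance, so this has probability at most $b^4p^2/2$. Therefore $\mathbb E|I|\ge p\alpha^*/2$.

Let $B_v$ be $\mathbf 1\{v\in I\}$ multiplied by an independent fair bit. Then $\mathbb E2^{-|I|}=\mathbb P(\sum_vB_v=0)$. Each $B_v$ is determined by its bit and by $U\cap N[v]$. Joining the vertices at distance at most three in $G$ therefore gives a dependency graph for $(B_v)$, of degree at most $b^3$.

For $u\ne v$ we have $\mathbb EB_uB_v\le p^2/4$. Indeed, the product is zero if $uv\in E$, and otherwise the events $u\in U$ and $v\in U$ are independent. In the notation of Lemma B,
$$\mu\ge\frac{p\alpha^*}4,\qquad\Lambda\le\frac{nb^3p^2}8\le\frac{\alpha^*b^4p^2}{8}\le\frac{p\alpha^*}{32},\qquad\kappa\le\frac{b^3p}2\le\frac18 .$$
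Lemma B and the inequality $|I|\le\alpha(G[U])$ give the claim. $\blacksquare$

**Proof of the upper bound in Theorem 3.** Set
$$p=\frac{8\,(d\ln(30/\eta_0)+5k)}{\alpha^*},$$
and note that $p\ge\eta_0$. From $\alpha^*\ge n/b$ and $b^6\le n/k$, we get $pb^4\le C(k/n)^{1/6}\ln(en/k)$. This is at most $1/4$ once $n/k$ exceeds an absolute constant. For smaller $n/k$ the theorem is trivial, because $\alpha^*\le n$.

Take a net of radius $\eta_0$ and a member $L$ with $D(L)\ge p$. Thin $U_L$ by independent coins so that its indicators have mean $p$. Thinning can only lower the independence number, so Lemma 3 and Markov's inequality give
$$\mathbb P\big(\alpha(G[U_L])<q\big)\le16^ke^{-p\alpha^*/8}.$$
Take a union bound over the net and use Lemma 1. Except with probability $e^{-2k}+e^{-5k}\le\delta$, property (3) holds and every such $L$ has $\alpha(G[U_L])\ge q$.

On this event, suppose that $h$ is consistent and $R(h)>2p$. The member $L$ of the net nearest to $L_h$ has $D(L)\ge p$. Since $U_{L_h}$ is empty, $U_L\subseteq U_{L\triangle L_h}$. This contradicts (3). $\blacksquare$

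#### Arbitrary degrees

Fix an optimal pseudo-expectation of degree $2q=8k$. For $|T|\le q$, the monomial $z_T=\prod_{v\in T}z_v$ satisfies $\tilde{\mathbb E}z_T=\tilde{\mathbb E}z_T^2\ge0$, and this value is zero unless $T$ is independent. Define
$$s=\sum_vz_v,\qquad M=(\tilde{\mathbb E}s^q)^{1/q},\qquad w_v=\tilde{\mathbb E}[z_vs^{q-1}]/M^q .$$
We have $M^q\ge\tilde{\mathbb E}s\ge1$, so $w$ is a well-defined probability vector.

Nonnegative polynomials in one variable, and nonnegative homogeneous polynomials in two variables, are sums of squares. Such inequalities may therefore be evaluated at linear forms in $z$ and passed through $\tilde{\mathbb E}$. We use three of them. Write $(t)_j=t(t-1)\cdots(t-j+1)$, and recall that $q$ is even.

First, $t^j\le\frac jqM^{j-q}t^q+(1-\frac jq)M^j$ for all real $t$ and $1\le j\le q$. Also, $\tilde{\mathbb E}(s)_j$ is the sum of $\tilde{\mathbb E}z_{v_1}\cdots z_{v_j}$ over tuples of distinct vertices, while $\tilde{\mathbb E}s^j$ is the sum over all tuples. Hence
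$$0\le\tilde{\mathbb E}(s)_j\le\tilde{\mathbb E}s^j\le M^j.\tag{6}$$
In particular $M\ge\mathrm{sos}_{8k}$.

Second, $x^q+(q-1)y^q\ge qxy^{q-1}$. Given $\xi\in\mathbb R^V$, put $r=\sum_vw_v\xi_v$, and substitute $x=\sum_v\xi_vz_v$ and $y=rs$. Since $\tilde{\mathbb E}[xs^{q-1}]=rM^q$, we obtain
$$\Big(\sum_vw_v\xi_v\Big)^q\le M^{-q}\,\tilde{\mathbb E}\Big(\sum_v\xi_vz_v\Big)^q.\tag{7}$$

Third, for all real $t$,
$$t^q\le(6q)^q+2^q(t)_q.\tag{8}$$
For $t\le0$ or $t\ge2q$, this follows from $(t)_q\ge(t/2)^q$. For the remaining $t$, both $t^q$ and $|(t)_q|$ are at most $(2q)^q$.

**Lemma 4.** *Let the sample be weakly $G$-dependent. If $g$ takes values in $\{-1,0,1\}$ and $\mathbb E|g|\le p$, then*
$$\Big\|\sum_vw_v(g(Z_v)-\mathbb Eg)\Big\|_{L^q}\le e\max\Big\{\sqrt{\frac{pq}M},\frac{2q}M\Big\}.$$
*For every $\eta\in(0,1]$,*
$$\Big\|\sup_{A\in\mathcal A(\eta)}w(U_A)\Big\|_{L^q}\le\frac{6q}M+\sqrt{560\,\eta}.$$

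*Proof.* Let $\xi_v=g(Z_v)-\mathbb Eg$ and expand the right side of (7). Only independent sets contribute, and on them the $\xi_v$ are IID. Group the index tuples by the partition $\pi$ of $[q]$ that their equal entries define. This gives
$$\mathbb E\,\tilde{\mathbb E}\Big(\sum_v\xi_vz_v\Big)^q=\sum_\pi\tilde{\mathbb E}(s)_{|\pi|}\prod_{B\in\pi}\mathbb E\xi_1^{|B|}.$$
Partitions with a singleton block contribute zero, and $|\mathbb E\xi_1^j|\le2^{j-2}p$ for $j\ge2$. By (6) and the exponential formula for set partitions, the sum is at most $q!$ times the coefficient of $\lambda^q$ in
$$\exp\Big(Mp\sum_{j\ge2}2^{j-2}\lambda^j/j!\Big).$$
All coefficients of this series are nonnegative. The sum is thus at most $q!\,\lambda^{-q}e^{Mp\lambda^2}$ for every $\lambda\in(0,1/2]$. Taking $\lambda=\min\{1/2,\sqrt{q/(Mp)}\}$ bounds it by $(eq/\lambda)^q$, which proves the first claim.

For the second claim, fix the sample and $A\in\mathcal A(\eta)$. Apply (7) to the indicator vector of $U_A$, and then (8) with $t=\sum_{v\in U_A}z_v$. Every $q$-subset of $U_A$ carries a bad tuple, so
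$$M^q\,w(U_A)^q\le(6q)^q+2^qq!\sum_{|T|=q}\tilde{\mathbb E}z_T\;\mathbf 1\{(Z_v)_{v\in T}\text{ is }\eta\text{-bad}\}.$$
The right side does not depend on $A$, and only independent sets $T$ contribute to it. By Lemma 1 and (6), its expectation is at most $(6q)^q+M^q(560\eta)^{q/2}$. $\blacksquare$

**Proof of Theorem 4.** We may assume $M\ge k$, since $\mathrm{Dev}(w)\le1$ and $M\ge\mathrm{sos}_{8k}$. Use (2) with $J=\lceil\log_2(M/k)\rceil$. In $L^q$, a maximum over $\mathcal G_j$ costs a factor of at most $|\mathcal G_j|^{1/q}\le C2^{j/4}$. Lemma 4 gives
$$\|\mathrm{Dev}(w)\|_{L^q}\le C\sum_{j=0}^J2^{j/4}\Big(2^{-j/2}\sqrt{\frac kM}+\frac kM\Big)+C\sqrt{\frac kM}\le C\sqrt{\frac kM}.$$
By Markov's inequality, $\mathrm{Dev}(w)$ exceeds $e$ times this bound with probability at most $e^{-q}\le\delta$. $\blacksquare$

### 3.5 Proofs of the Lower Bounds

Two of the proofs use the class $\mathcal H_m=\{x\mapsto x_j:j\in[m]\}$ on $\{-1,+1\}^m$, whose VC dimension is at most $\log_2m$. For any classifier $f$, let $\hat f(j)=\mathbb E[f(X)X_j]$ with $X$ uniform. Bessel's inequality gives $\sum_j\hat f(j)^2\le1$.

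**Proof of the lower bound in Theorem 2.** Take the vectors $e$ and $u_v$ of Property 1, and fix $t>0$. Draw $j^*$ uniformly from $[m]$. Given $j^*$, let $g_1,\dots,g_m$ be independent Gaussian vectors with identity covariance. The vector $g_{j^*}$ has mean $te$ and the others have mean zero. Let the labels $Y_v$ be independent fair signs, and set
$$X_{v,j}=Y_v\operatorname{sign}\langle g_j,u_v\rangle .$$

For fixed $j^*$, disjoint non-adjacent vertex sets use uncorrelated Gaussian variables, so the sample is $G$-dependent. Every example has $X$ uniform and $\mathbb E[Y\mid X]=\gamma X_{j^*}$, where
$$\gamma=2\Phi(t/\sqrt\vartheta)-1\ge c\min\{1,t/\sqrt\vartheta\}$$
and $\Phi$ is the standard normal distribution function.

The excess risk of $f$ equals $\gamma(1-\hat f(j^*))/2$. If it is at most $\gamma/8$, then $\hat f(j^*)\ge3/4$, and at most one index has this property. Such a classifier identifies $j^*$. We bound the probability of identification with Lemma C, even for an observer who sees all the $g_j$.

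- Let $d\ge2$, $m=2^d$ and $t^2=d/2$. Each law of $(g_j)$ has Kullback–Leibler divergence $t^2/2$ from the centered law. The success probability is at most $(d/4+\ln2)/(d\ln2)<7/8$.
- Let $m=2$ and $t^2=\ln(1/(8\delta))\ge\frac14\ln(1/\delta)$. The two laws have divergence $t^2$. The failure probability is at least $e^{-t^2}/4=2\delta$.

In both cases the learner fails with probability more than $\delta$ for some $j^*$. One of the available choices has $t^2\ge ck$. $\blacksquare$

**Proof of the lower bound in Theorem 3.** Take an optimal fractional clique cover $(\omega_K)$, an integer $m\in[d]$ and $\tau\in(0,1]$. Let $\mathcal X=\{0,1,\dots,m\}$. The class consists of all labelings with $h(0)=-1$, and the target is drawn uniformly from it.

Independently, each clique $K$ receives a Poisson number of tokens with mean $\tau\omega_K$. Each token has a uniform mark in $[m]$ and a uniform time in $[0,1]$. Let $X_v$ be the mark of the earliest token among the cliques containing $v$, or $0$ if there is no such token.

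Disjoint non-adjacent vertex sets share no clique, so the sample is $G$-dependent. Each $i\in[m]$ has probability $(1-e^{-\tau})/m\ge\tau/(2m)$. It is absent from the sample with probability at least $e^{-\tau\alpha^*/m}$, and the learner then mislabels it with probability $1/2$.

- Let $m=d$ and $\tau=\min\{1,d/\alpha^*\}$. The fraction of mislabeled points of $[m]$ has mean at least $1/(2e)$, so it exceeds $0.08$ with probability more than $0.1$. The risk then exceeds $0.04\tau$.
- Let $m=1$ and $\tau=\min\{1,\ln(1/(4\delta))/\alpha^*\}$. The risk is at least $\tau/2$ with probability at least $2\delta$.

Since $\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$, the two cases give the bound. $\blacksquare$

**Lemma 5.** *For every graph, there is a weakly $G$-dependent vector of fair signs that equals $(1,\dots,1)$ with probability at least $(3n)^{-\alpha}$.*

*Proof.* Expand functions on $\{-1,+1\}^V$ in the characters $\sigma_A=\prod_{v\in A}\sigma_v$. Call a function *balanced* if its coefficient at $A$ is zero whenever $G[A]$ has an isolated vertex. Under a balanced probability density, $\mathbb E[\sigma_v\sigma_B]=0$ for all $B\subseteq V\setminus N[v]$. The signs are then fair and weakly $G$-dependent.

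For $U\subseteq V$, define
$$\pi_U=\prod_{v\in U}(1+\sigma_v),\qquad\nu_U=\sum_{I\subseteq U\text{ independent}}(-1)^{|I|}\sigma_I\,\pi_{U\setminus N[I]}.$$
The coefficient of $\nu_U$ at $A\subseteq U$ is the sum of $(-1)^{|I|}$ over all sets $I$ of isolated vertices of $G[A]$. Thus $\nu_U$ is balanced, and its mean under the uniform distribution is one.

Define recursively
$$F_U=\nu_U+\sum_{\emptyset\ne I\subseteq U\text{ independent}}F_{U\setminus N[I]}.$$
By induction, $F_U$ is balanced and $F_U\ge\pi_U\ge0$. Indeed, the term $I=\emptyset$ of $\nu_U$ is $\pi_U$. Every other term is at least $-\pi_{U\setminus N[I]}$, and is offset by $F_{U\setminus N[I]}$.

Unfolding the recursion shows that the mean of $F_V$ counts the sequences, possibly empty, of disjoint nonempty vertex sets whose union is independent. Such a sequence is encoded by a word of length at most $\alpha$ over $V\times\{0,1\}$, where the bit marks the end of a set. The mean is therefore at most $\sum_{j\le\alpha}(2n)^j\le(3n)^\alpha$.

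Normalize $F_V$ to a density. Since $\pi_V$ is the density of the point mass at $(1,\dots,1)$, the claim follows. $\blacksquare$

**Proof of Theorem 5.** Use $\mathcal H_m$ with $m=2^d\ge8(3n)^\alpha$, and draw $j^*$ uniformly. Let the labels be independent fair signs, and set $X_{v,j^*}=Y_v$. For $j\ne j^*$, set $X_{v,j}=Y_v\sigma^j_v$, where the $\sigma^j$ are independent copies of the vector of Lemma 5. For fixed $j^*$, the sample is weakly $G$-dependent, with $X$ uniform and $Y=X_{j^*}$.

Given the sample, $j^*$ is uniform on the set $\mathcal J$ of coordinates that agree with all the labels. The variable $|\mathcal J|-1$ is binomial with parameters $m-1$ and $p_0\ge(3n)^{-\alpha}$. Hence $\mathbb E[1/|\mathcal J|]\le1/(mp_0)\le1/8$.

A classifier $f$ with risk at most $1/4$ has $\hat f(j^*)\ge1/2$, and at most four indices have this property. The learner therefore succeeds with probability at most $\mathbb E[4/|\mathcal J|]\le1/2$ on average over $j^*$. $\blacksquare$

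## 4 Applications

### 4.1 IID Data, Sequences and Pairs

For the edgeless graph, $\vartheta=\alpha^*=n$. Theorem 2 then gives the agnostic rate of Theorem 1, and Theorem 3 gives the classical bound for consistent learners.

For an $m$-dependent sequence, $\alpha=\vartheta=\alpha^*=\lceil n/(m+1)\rceil$. For examples built from pairs of independent objects, as in ranking, $G$ is a line graph. The stars at the endpoints of a maximum matching cover all pairs, so $\alpha^*\le2\alpha$. In both settings, our lower bounds show that $\alpha$ is the right effective size for any guarantee that uses only the graph. The three parameters separate only on other graphs.

### 4.2 Sparse Random Graphs

Let $G$ be an Erdős–Rényi graph with edge probability $\lambda/n$, where $C\le\lambda\le n^{1/7}$. With probability tending to one, $\vartheta=\Theta(n/\sqrt\lambda)$ (Coja-Oghlan, 2005). Standard first-moment estimates show that, also with probability tending to one, $\alpha\le2n\ln\lambda/\lambda$, $b\le2n^{1/7}$, and there is no clique of size four. The last fact gives $\alpha^*\ge n/3$. Theorems 2 and 3 yield the following.

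**Corollary 1.** *For $k\le n^{1/8}$, with probability tending to one over $G$,*
$$\varepsilon_{\rm ag}=\Theta\Big(\lambda^{1/4}\sqrt{k/n}\Big),\qquad c\,\frac kn\le\varepsilon_{\rm re}\le C\,\frac{k\ln(en/k)}n .$$

Independent sets guarantee no better than the orders $\sqrt{k\lambda/(n\ln\lambda)}$ and $k\lambda/(n\ln\lambda)$. When $\lambda$ is a power of $n$, both improvements are polynomial in $n$. The realizable bound does not depend on the degree.

### 4.3 Dense Random Graphs

Let $G$ be uniform among the graphs on $n$ vertices. With probability tending to one, $\alpha=O(\log n)$ and $\vartheta=\Theta(\sqrt n)$ (Juhász, 1982). Barak et al. (2019) prove that there is an absolute constant $C$ such that, with probability tending to one,
$$\mathrm{sos}_m\ge n^{1/2-C\sqrt{m/\log n}}.$$
They state this for cliques, which is equivalent by complementation. We combine it with Theorem 4 and the lower bound of Theorem 2.

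**Corollary 2.** *If $k=o(\log n)$, then for all but a vanishing fraction of the graphs on $n$ vertices,*
$$\varepsilon_{\rm ag}(G,d,\delta)=n^{-1/4+o(1)}.$$

A sample in which only $O(\log n)$ examples are guaranteed to be mutually independent is thus worth $n^{1/2-o(1)}$ independent examples.

### 4.4 Polarity Graphs

Theorem 2 cannot hold without some condition on the graph. For a prime power $r$, let $P$ be the polarity graph on $n=r^2+r+1$ vertices (Erdős et al., 1966). It has no 4-cycle. With its loops included, its eigenvalues are $r+1$ and $\pm\sqrt r$. Remove the loops, which moves each eigenvalue by at most one, and let $G$ be the complement.

Lovász's (1979) spectral bound gives
$$\vartheta(G)\ge1+\frac{\lambda_{\max}(P)}{|\lambda_{\min}(P)|}\ge1+\frac r{\sqrt r+1}\ge\sqrt r .$$
The absence of 4-cycles gives $\alpha(G)\le3$. It also implies that, of two disjoint nonempty sets that are non-adjacent in $G$, one is a singleton. The two notions of Definition 1 therefore coincide on $G$. By Theorem 5, a class of dimension $d=O(\log n)$ cannot be learned to constant accuracy, although $d/\vartheta\to0$.

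## 5 Conclusion

For graph-dependent samples that are large relative to their degree, the effective size is the Lovász number in the agnostic case and the fractional clique cover number in the realizable case. Both can exceed the independence number by polynomial factors. For arbitrary graphs, pseudo-expectations can replace independent sets in the analysis, and this determines the exponent of the rate on almost every graph.

Three questions remain. We do not know whether an improper learner can remove the logarithm in Theorem 3, as it can for IID data. We have not optimized the exponent in the condition $n\ge b^6k$. Finally, for a general dense graph we only place the effective size between $\mathrm{sos}_{8k}$ and $\vartheta$, and Section 4.4 shows that it does depend on the dimension.

## Appendix: Technical Lemmas

**Lemma A** (Haussler, 1995; Sauer, 1972). *Let a class of sets have VC dimension at most $d$. For every probability measure $D$ and $\eta\in(0,1]$, it contains a net of radius $\eta$ for the distance $D(L\triangle L')$, of size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$. For $d\le k\le m$, it has at most $(em/k)^k$ traces on any $m$ points.*

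**Lemma B** (Suen's inequality; Janson, 1998). *Let $(B_v)$ be indicator variables that are dependent according to a graph, in the first sense of Definition 1, and let $\sim$ denote adjacency in that graph. Put*
$$\mu=\sum_v\mathbb EB_v,\qquad\Lambda=\sum_{\{u,v\}:\,u\sim v}\mathbb EB_uB_v,\qquad\kappa=\max_v\sum_{u\sim v}\mathbb EB_u .$$
*Then $\mathbb P(\sum_vB_v=0)\le\exp(-\mu+\Lambda e^{2\kappa})$.*

**Lemma C** (Fano and Bretagnolle–Huber inequalities; see Tsybakov, 2009). *Let $j^*$ be uniform on $[m]$, with $m\ge2$, and let the observation have law $P_{j^*}$. If some law $P_0$ satisfies $\mathrm{KL}(P_j\|P_0)\le\kappa$ for all $j$, then every estimator of $j^*$ succeeds with probability at most $(\kappa+\ln2)/\ln m$. If $m=2$, every estimator fails with probability at least $\frac14e^{-\mathrm{KL}(P_1\|P_2)}$.*
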